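# A Short Proof That $\ell_1$ Data-Fidelity Detects Outliers Stably

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cost-functions that combine an $\ell_1$ data-fidelity term with an even, convex, $\mathcal C^1$ potential applied to differences between neighbors. The main theorem of Nikolova's variational approach to impulse noise states that, under a strictness condition, the detected outliers do not change when regular entries are slightly perturbed and outliers are made arbitrarily more extreme. We prove it by a single minimization over a box. The proof does not need strict convexity, and it yields an explicit radius of stability and a maximum-norm error bound. We also examine the accompanying convergence theorem for relaxation. We prove convergence for these cost-functions when the potential is strictly convex and every entry has a neighbor, and we show by a counterexample that the theorem is false in its original generality.

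**Keywords:** comparison principle, impulse noise, non-smooth optimization, outliers, regularization, relaxation, stability

## 1. Introduction

Let $y\in\mathbb R^p$ be a signal or an image, some of whose entries are outliers. Nikolova [8] proposed to restore it by minimizing

$$\mathcal F_y(x)=\sum_{i=1}^p|x_i-y_i|+\beta\mathcal Q(x),\qquad \mathcal Q(x)=\frac12\sum_{i=1}^p\sum_{j\in\mathcal N_i}\varphi(x_i-x_j).\tag{1}$$

Here $\beta>0$, and the sets of neighbors satisfy $i\notin\mathcal N_i$ and $j\in\mathcal N_i\Leftrightarrow i\in\mathcal N_j$. As in [8], the following is assumed whenever (1) is used.

*H1.* The function $\varphi:\mathbb R\to\mathbb R$ is even, convex and $\mathcal C^1$.

A minimizer $\hat x$ declares $y_i$ regular if $\hat x_i=y_i$, and an outlier otherwise. Exact fitting by non-smooth data-fidelity terms was analyzed in [7]. The main theorem of [8], its Theorem 3, justifies the method by showing that this classification is stable. Our aim is to prove that theorem simply and at full strength.

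The proof in [8] splits the outliers into connected components. It shows that a reduced cost-function on each component is strictly convex and that its minimizer depends continuously on the data. It then assembles these minimizers, checks optimality for nearby data, and uses another lemma to reach outliers of large amplitude. A second route is the sensitivity theory of active sets [5, 6]. To apply [5, Theorem 2], one must first prove that the minimizer is unique. The conclusion covers only data near $y$, so large outliers again need a separate argument. Neither route gives the radius of stability.

We replace these steps by one inequality. Put

$$P_i(t,x)=\beta\sum_{j\in\mathcal N_i}\varphi'(t-x_j),\qquad d_i(x)=P_i(x_i,x)=\beta D_i\mathcal Q(x),\tag{2}$$

where $D_i$ is the $i$th partial derivative. Since $\varphi'$ is nondecreasing, so is $P_i(\cdot,x)$, and term by term

$$\|x-\hat x\|_\infty\le r\quad\Rightarrow\quad P_i(t-r,\hat x)\le P_i(t,x)\le P_i(t+r,\hat x),\quad\forall t\in\mathbb R.\tag{3}$$

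We freeze the signs of the outliers and minimize over a box around $\hat x$. By (3), the faces of the box do not obstruct the minimization, and the point obtained is the required minimizer. No uniqueness, continuous dependence or decomposition into components is involved.

The device is a discrete form of minimization between a subsolution and a supersolution, which is classical for elliptic equations [9, Chapter I]. The link between monotonicity, invariance under addition of constants and maximum-norm bounds is also well known [4]. Our contribution to the main theorem is to apply these ideas to it.

Our Theorems 1, 2 and 3 are numbered like their counterparts in [8]. Section 2 treats minimization. There we show that Theorem 2 of [8] is false as stated, and we prove a corrected version. Section 3 presents the main theorem, which uses only (3) and Section 2.1. The proofs are collected in the Appendix, and none relies on a result of [8].

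## 2. Minimization of the Cost-Function

We write $e_1,\dots,e_p$ for the canonical basis. With $z=x-y$, the function (1) is a special case of

$$F(z)=\sum_{i=1}^p\psi_i(z_i)+\beta Q(z),\tag{4}$$

where each $\psi_i:\mathbb R\to\mathbb R$ is convex, and $Q$ is convex and $\mathcal C^1$.

### 2.1. Characterization of the Minimizers

The following fact is standard.

**Theorem 1.** *For $F$ as in (4) and $z\in\mathbb R^p$, the following are equivalent:*

(a) *$z$ minimizes $F$;*

(b) *$z$ minimizes $F$ on each line $z+\mathbb Re_i$;*

(c) *$\psi_i'(z_i^-)\le-\beta D_iQ(z)\le\psi_i'(z_i^+)$ for every $i$.*

In particular, $x$ minimizes $\mathcal F_y$ if and only if

$$|d_i(x)|\le1\ \text{ when }x_i=y_i,\qquad d_i(x)=\operatorname{sign}(y_i-x_i)\ \text{ when }x_i\ne y_i.\tag{5}$$

At such an $x$, if $y_i>x_i$ then $P_i(y_i,x)\ge d_i(x)=1$, and if $y_i<x_i$ then $P_i(y_i,x)\le d_i(x)=-1$. Hence

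$$x_i\neq y_i\quad\Rightarrow\quad\operatorname{sign}P_i(y_i,x)=\operatorname{sign}(y_i-x_i)=d_i(x).\tag{6}$$

### 2.2. Convergence of Relaxation

*H2.* The function $F$ in (4) is coercive, and $Q$ is strictly convex on every line parallel to a coordinate axis.

The assumptions of [8, Theorem 2] imply H2. It also holds for (1) if $\varphi$ is strictly convex and no $\mathcal N_i$ is empty. Under H2, $F$ has a unique minimizer $T_i(z)$ on $z+\mathbb Re_i$. Relaxation is the iteration $z^{(k+1)}=T(z^{(k)})$, where $T=T_p\circ\dots\circ T_1$.

**Theorem 2.** *Under* H2, *for any $z^{(0)}$, the sequence $z^{(k)}$ is bounded and each of its cluster points minimizes $F$. The whole sequence converges in either of the following cases:*

(a) *$F$ has a unique minimizer;*

(b) *$Q(z)=\mathcal Q(z+y)$, with $\mathcal Q$ as in (1) and $\varphi$ satisfying* H1.

The statement on cluster points and the argument for it are classical [10, 12]. Case (b) covers the denoising algorithm of [8, Section 3.4], even when there are several minimizers. Its proof adapts the monotonicity and maximum-norm arguments used for network flows in [2, 11].

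Theorem 2 of [8] asserts convergence without (a) or (b). It assumes that $F$ is coercive, that the data-fidelity functions have a kink at zero, and that $Q$ is strongly convex along each coordinate on bounded sets. Its proof obtains $\sum_k\|z^{(k+1)}-z^{(k)}\|^2<\infty$ from its inequality (53) and infers convergence. That inference is invalid, and the statement itself fails.

**Proposition 1.** *There is a convex $\mathcal C^1$ function $Q:\mathbb R^4\to\mathbb R$ satisfying*

$$Q(z+te_i)-Q(z)\ge tD_iQ(z)+t^2/100,\qquad\forall z,\ t,\ i,\tag{7}$$

*such that $F(z)=\|z\|_1+Q(z)$ is coercive and, for some $z^{(0)}$, the sequence $z^{(k)}$ does not converge.*

This example meets all four hypotheses of [8, Theorem 2], with $p=q=4$, $a_i=e_i$, $\psi_i(t)=|t|$ and $\beta=1$, and it diverges for the data $y=0$. We borrow from Bolte and Pauwels [3] the plan of prescribing a spiral and interpolating a convex function along it. The additional requirement here is (7), which forces the steps to be square summable. We do not settle convergence for regularizers $\sum_i\varphi(g_i^Tx)$ with arbitrary vectors $g_i$ and several minimizers.

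## 3. Stable Detection of Outliers

### 3.1. Main Result

Let $\hat x$ minimize $\mathcal F_y$. Following [8], put

$$\hat h=\{i:\hat x_i=y_i\},\qquad\sigma_i=\operatorname{sign}P_i(y_i,\hat x)\quad\text{for }i\in\hat h^c,$$

where $\hat h^c$ is the complement of $\hat h$. By (5), $|P_i(y_i,\hat x)|\le1$ on $\hat h$. The strictness condition of [8] is

$$|P_i(y_i,\hat x)|<1,\qquad\forall i\in\hat h.\tag{8}$$

Since $\varphi'$ is continuous, (8) implies that every sufficiently small $\rho>0$ satisfies

$$|P_i(y_i\pm2\rho,\hat x)|<1\quad\forall i\in\hat h,\qquad\quad 2\rho<|y_i-\hat x_i|\quad\forall i\in\hat h^c.\tag{9}$$

**Theorem 3.** *Assume* H1. *Let $\hat x$ be a minimizer of $\mathcal F_y$ satisfying (8), and let $\rho>0$ satisfy (9). Define*

$$Y_{\hat h}=\left\{\gamma\in\mathbb R^p:\ |\gamma_i-y_i|\le\rho\ \ \forall i\in\hat h,\quad\sigma_i\gamma_i\ge\sigma_iy_i-\rho\ \ \forall i\in\hat h^c\right\}.$$

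*Then for every $\gamma\in Y_{\hat h}$, the function $\mathcal F_\gamma$ has a minimizer $\hat\chi$ such that*

$$\{i:\hat\chi_i=\gamma_i\}=\hat h\qquad\text{and}\qquad\operatorname{sign}P_i(\gamma_i,\hat\chi)=\sigma_i\quad\forall i\in\hat h^c.\tag{10}$$

*Moreover, with an empty maximum read as zero,*

$$\|\hat\chi-\hat x\|_\infty\le\max_{i\in\hat h}|\gamma_i-y_i|.\tag{11}$$

Theorem 3 of [8] is the assertion (10) for some unspecified $\rho>0$, under the extra assumptions that $\varphi$ is strictly convex and $\hat h\ne\emptyset$.

### 3.2. Meaning of the Result

*Accuracy of the restoration.* By (11), a perturbation of the regular entries is not amplified, however large the patches of outliers are. If $\gamma\in Y_{\hat h}$ differs from $y$ only at the outliers, then $\hat\chi=\hat x$.

*Role of strict convexity.* It is useful only for uniqueness, which is not part of the theorem. The next statement is a version of [8, Proposition 1].

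**Proposition 2.** *Let $\varphi$ satisfy* H1 *and be strictly convex, and let $\hat\chi$ minimize $\mathcal F_\gamma$. If each connected component of the neighborhood graph contains an index $i$ with $|d_i(\hat\chi)|<1$, then $\hat\chi$ is the only minimizer.*

The proof of Theorem 3 gives $|d_i(\hat\chi)|<1$ on $\hat h$. So on a connected grid, under the assumptions of [8], the point $\hat\chi$ in Theorem 3 is the only minimizer of $\mathcal F_\gamma$.

*Example 1* (The radius can be sharp). Consider a 1D signal with nearest neighbors, $\varphi(t)=t^2$ and $\beta=1/4$. Let $y=ae_m$, where $1<m<p$ and $1<a\le3/2$. At $\hat x=e_m$ we have $d_m=1$, $d_{m\pm1}=-1/2$ and $d_i=0$ elsewhere. By (5), $\hat x$ is a minimizer, with $\hat h^c=\{m\}$. Since $|P_i(\pm2\rho,\hat x)|\le1/2+2\rho$ on $\hat h$, condition (9) holds for every $0<\rho<(a-1)/2$.

For $\rho=(a-1)/2$, the set $Y_{\hat h}$ contains $\gamma=\hat x+\rho(1,\dots,1)$. By (5) and Proposition 2, the only minimizer of $\mathcal F_\gamma$ is $\gamma$ itself, so (10) fails.

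## Appendix

**Proof of Theorem 1:** Clearly (a) implies (b), and taking one-sided derivatives shows that (b) implies (c). If (c) holds, convexity gives, for every $w\in\mathbb R^p$,

$$\psi_i(w_i)-\psi_i(z_i)\ge-\beta D_iQ(z)(w_i-z_i),\qquad\beta Q(w)-\beta Q(z)\ge\sum_{i}\beta D_iQ(z)(w_i-z_i).\tag{12}$$

Adding these $p+1$ inequalities yields $F(w)\ge F(z)$. ∎

**Proof of Theorem 2:** Each $T_i$ maps the compact set $\{F\le F(z^{(0)})\}$ into itself, and it is continuous there. Indeed, suppose that $z^n\to z$ and $T_i(z^n)\to w$. Then $w\in z+\mathbb Re_i$ and $F(w)\le F(z+te_i)$ for all $t$, so $w=T_i(z)$.

Let $\hat z$ be a cluster point of $z^{(k)}$. Then $T(\hat z)$ is also one, and $F(T(\hat z))=F(\hat z)$ because $F(z^{(k)})$ is monotone. Each $T_i$ strictly lowers $F$ at any point that it moves, so $T_i(\hat z)=\hat z$ for all $i$. By Theorem 1, $\hat z$ minimizes $F$. Case (a) follows.

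In case (b), let $\|z-\hat z\|_\infty\le r$, and put $w=T_i(z)$, $x=z+y$ and $\hat x=\hat z+y$. By H2, $P_i(\cdot,x)$ is strictly increasing. If $w_i>\hat z_i+r$, then the optimality of $w_i$, inequality (3) and the optimality of $\hat z$ give

$$0\ge\psi_i'(w_i^-)+P_i(w_i+y_i,x)>\psi_i'(\hat z_i^+)+P_i(\hat x_i+r,x)\ge\psi_i'(\hat z_i^+)+d_i(\hat x)\ge0,$$

which is absurd. Symmetrically, $w_i\ge\hat z_i-r$. Thus $\|z^{(k)}-\hat z\|_\infty$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero. ∎

**Proof of Proposition 1:** We use the following extension theorem of Azagra and Mudarra [1, Theorem 1.10].

*Let $V\subset\mathbb R^n$ be compact, let $f:V\to\mathbb R$, and let $G:V\to\mathbb R^n$ be continuous. Suppose that $f(v)-f(v')\ge\langle G(v'),v-v'\rangle$ for all $v,v'\in V$, with equality only if $G(v)=G(v')$. Then $f$ has a convex $\mathcal C^1$ extension to $\mathbb R^n$ whose gradient equals $G$ on $V$.*

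*An oscillating series.* We divide the indexes $n\ge0$ into consecutive blocks $j=0,1,\dots$ Let $c_0=1$. For $n$ in block $j$, put

$$\frac1{c_{n+1}}=\frac1{c_n}+4^j,\qquad w_n=(-1)^jc_n.$$

Write $S_N=\sum_{n<N}w_n$. Block $j$ ends just before the first multiple $N$ of 4, beyond its start, for which $(-1)^jS_N\ge1$. Such an $N$ exists because the harmonic series diverges. The sequence $S_{4k}$ therefore does not converge, and $|S_{4k}|\le5$ since $c_n\le1$. Moreover, $c_n$ decreases strictly to zero. In block $j$ we have $1/c_n\ge4^{j-1}$, so $c_{n+1}\ge c_n/5$.

Put $\lambda_n=4^{-j}$ in block $j$, except at its last index, where $\lambda_n=4^{-j}/2$. Then $\lambda_{n+1}\in\{\lambda_n,\lambda_n/2\}$, $\lambda_n\to0$, and

$$\lambda_n(c_n-c_{n+1})=\begin{cases}c_nc_{n+1}/2&\text{if $n$ is last in its block},\\ c_nc_{n+1}&\text{otherwise.}\end{cases}\tag{13}$$

Let $\lambda$ be the function on $[0,1]$ that is affine on each $[c_{n+1},c_n]$, with $\lambda(c_n)=\lambda_n$ and $\lambda(0)=0$. It is continuous and nondecreasing. Put $\Lambda(t)=t^2+\int_0^t\lambda(s)\,ds$.

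*A spiral in the plane.* Let $u_0=(1,0)$, $u_1=(0,1)$ and $u_{n+2}=-u_n$. Define

$$\nu_n=\operatorname{sign}(w_n)u_n,\qquad v_n=w_nu_n+w_{n+1}u_{n+1}=c_n\nu_n+c_{n+1}\nu_{n+1}.$$

We claim that for $m\ne n$, with the Euclidean norm,

$$E:=\Lambda(c_m)-\Lambda(c_n)-\Lambda'(c_n)\langle\nu_n,v_m-v_n\rangle\ge\|v_m-v_n\|^2/66.\tag{14}$$

Put $\delta=|c_m-c_n|$ and $c=\min\{c_m,c_n\}$. Since $\langle\nu_n,v_n\rangle=c_n$,

$$E=\delta^2+\int_{c_n}^{c_m}(\lambda(s)-\lambda_n)\,ds+\Lambda'(c_n)\big(c_m-\langle\nu_n,v_m\rangle\big).$$

All three terms are nonnegative, the last because $\|v_m\|_\infty=c_m$. By the Cauchy–Schwarz inequality,

$$\|v_m-v_n\|^2\le2(\delta+2c)^2\le66\,(\delta^2+c^2/8).$$

So (14) holds whenever the second or the third term is at least $c^2/8$. Note that if $\lambda_m=\lambda_n$, then $m$ and $n$ lie in the same block $j$ and neither is last in it. Three cases arise.

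- $\lambda_m\ne\lambda_n$. Choose $k$ with $\min\{m,n\}\le k<\max\{m,n\}$ and $\lambda_{k+1}=\lambda_k/2$. The interval $[c_{k+1},c_k]$ contributes at least $\frac12(\lambda_k-\lambda_{k+1})(c_k-c_{k+1})$ to the second term. By (13), this is at least $c_kc_{k+1}/8\ge c^2/8$.
- $\lambda_m=\lambda_n$ and $\nu_m\ne\nu_n$. Then $\langle\nu_n,v_m\rangle\le c_{m+1}$. By (13), the third term is at least $\lambda_m(c_m-c_{m+1})=c_mc_{m+1}\ge c^2/5$.
- $\lambda_m=\lambda_n$ and $\nu_m=\nu_n$. Then $\nu_{m+1}=\nu_{n+1}$. Also $|c_{m+1}-c_{n+1}|\le\delta$, because $t\mapsto t/(1+4^jt)$ is 1-Lipschitz for $t\geq0$. Hence $\|v_m-v_n\|^2\le2\delta^2\le2E$.

This proves (14).

Let $\mu=1/100$. On the compact set $V=\{0\}\cup\{v_n:n\ge0\}$, define

$$f(v_n)=\Lambda(c_n)-\mu\|v_n\|^2,\qquad G(v_n)=\Lambda'(c_n)\nu_n-2\mu v_n,\qquad f(0)=0,\quad G(0)=0.$$

Both maps are continuous. By (14), and by continuity at $0$,

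$$f(v)-f(v')-\langle G(v'),v-v'\rangle\ge(1/66-\mu)\|v-v'\|^2,\qquad\forall v,v'\in V.$$

Apply the extension theorem and add $\mu\|\cdot\|^2$. We obtain a $\mathcal C^1$ function $g$ on $\mathbb R^2$ such that $g-\mu\|\cdot\|^2$ is convex and $\nabla g(v_n)=\Lambda'(c_n)\nu_n$. Since $g(0)=0$ and $\nabla g(0)=0$, we have $g\ge0$. Finally,

$$v_{n+1}-v_n=-(w_n+w_{n+2})u_n\qquad\text{and}\qquad\nabla g(v_{n+1})\perp u_n,$$

so $v_{n+1}$ minimizes $g$ on the line $v_n+\mathbb Ru_n$.

*Lifting to $\mathbb R^4$.* Put $Lz=(z_1-z_3,\,z_2-z_4)$, so that $Le_i=u_{i-1}$. Choose $\zeta^0$ with $L\zeta^0=v_0$ and define

$$\zeta^{n+1}=\zeta^n-(w_n+w_{n+2})e_i,\qquad\text{where } i-1\equiv n\pmod 4.$$

Then $L\zeta^n=v_n$ for all $n$. The sum $\zeta^{4k}_1+\zeta^{4k}_2$ equals a constant minus $S_{4k}$, so it is bounded and does not converge. From $k$ to $k+1$, the difference $\zeta^{4k}_1-\zeta^{4k}_2$ changes by an amount of modulus

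$$c_{4k}-c_{4k+1}+c_{4k+2}-c_{4k+3}\le c_{4k}-c_{4k+4},$$

so it is bounded too. As $L\zeta^n$ and the steps are bounded, the whole sequence $\zeta^n$ is bounded. Adding a multiple of $(1,1,1,1)\in\ker L$ to $\zeta^0$, we may assume that all $\zeta^n$ lie in a cube $[0,M]^4$.

Define

$$Q(z)=g(Lz)+\sum_{i=1}^4\big(\max\{z_i-M,0\}^2-z_i\big).$$

This function is convex and $\mathcal C^1$, and it satisfies (7) because $\|Le_i\|=1$. Furthermore,

$$F(z)=\|z\|_1+Q(z)=g(Lz)+\sum_{i=1}^4\big(|z_i|-z_i+\max\{z_i-M,0\}^2\big).$$

Thus $F$ is coercive and $F\ge g\circ L$, with equality on the cube. For $i-1\equiv n\pmod4$, the point $\zeta^{n+1}$ lies in the cube and minimizes $g\circ L$ on $\zeta^n+\mathbb Re_i$. Hence $\zeta^{n+1}=T_i(\zeta^n)$. Relaxation started at $\zeta^0$ therefore gives $z^{(k)}=\zeta^{4k}$, which does not converge. ∎

**Proof of Theorem 3:** By (6), $\sigma_i=\operatorname{sign}(y_i-\hat x_i)=d_i(\hat x)$ for $i\in\hat h^c$. Fix $\gamma\in Y_{\hat h}$ and put $r=\max_{i\in\hat h}|\gamma_i-y_i|\le\rho$. Let $\hat\chi$ minimize

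$$\beta\mathcal Q(x)-\sum_{i\in\hat h^c}\sigma_ix_i\qquad\text{over}\qquad\{x:\ \|x-\hat x\|_\infty\le r,\ \ x_i=\gamma_i\ \ \forall i\in\hat h\}.$$

This box is compact, and it is nonempty because $\hat x_i=y_i$ on $\hat h$. The bound (11) holds by construction.

Let $i\in\hat h^c$. If $d_i(\hat\chi)<\sigma_i$, a small increase of $\hat\chi_i$ would lower the cost, so $\hat\chi_i=\hat x_i+r$. But then (3) gives

$$d_i(\hat\chi)=P_i(\hat x_i+r,\hat\chi)\ge P_i(\hat x_i,\hat x)=\sigma_i,$$

a contradiction. Symmetrically, $d_i(\hat\chi)>\sigma_i$ would force $\hat\chi_i=\hat x_i-r$ and then $d_i(\hat\chi)\le\sigma_i$. Hence $d_i(\hat\chi)=\sigma_i$. Moreover, by (9),

$$\sigma_i(\gamma_i-\hat\chi_i)\ge(\sigma_iy_i-\rho)-(\sigma_i\hat x_i+r)\ge|y_i-\hat x_i|-2\rho>0.$$

So $\hat\chi_i\ne\gamma_i$ and $d_i(\hat\chi)=\sigma_i=\operatorname{sign}(\gamma_i-\hat\chi_i)$.

Let $i\in\hat h$. Then $\hat\chi_i=\gamma_i\in[y_i-\rho,y_i+\rho]$, and (3) and (9) give

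$$-1<P_i(y_i-2\rho,\hat x)\le d_i(\hat\chi)\le P_i(y_i+2\rho,\hat x)<1.$$

Thus $\hat\chi$ satisfies (5) for the data $\gamma$, so it minimizes $\mathcal F_\gamma$. It agrees with $\gamma$ exactly on $\hat h$, and (6) gives the signs in (10). ∎

**Proof of Proposition 2:** Let $x$ be any minimizer. All the inequalities (12), written for $z=\hat\chi-\gamma$ and $w=x-\gamma$, must be equalities. If $|d_i(\hat\chi)|<1$, then $\hat\chi_i=\gamma_i$ by (5). The $i$th equality then reads $|x_i-\gamma_i|=-d_i(\hat\chi)(x_i-\gamma_i)$, so $x_i=\gamma_i=\hat\chi_i$.

Since $\varphi$ is strictly convex, the last equality in (12) forces $x_i-x_j=\hat\chi_i-\hat\chi_j$ for all neighbors $i,j$. Hence $x-\hat\chi$ is constant on each component and vanishes at one of its points, so $x=\hat\chi$. ∎
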